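# A Short Proof that the Landscape of Maximum Mean Discrepancy Is Benign

Claude

*Autonomous unpublished manuscript*

**Abstract.** Alon, Globerson and Wiesel showed that the population Maximum Mean Discrepancy (MMD) loss has a benign landscape for several Gaussian models, including a rank-one covariance model and a symmetric mixture. Their proofs locate the saddles of each model and then evaluate its Hessian matrix there. We replace these computations by one observation: at a fixed norm, the loss is an even and concave function of the overlap with the true parameter. This shows that the saddles are strict before they are located, and what remains is calculus in one variable. The proof covers every dimension, bandwidth and noise level. It also corrects the saddle radius and the description of the origin in the mixture theorem.

## 1 Introduction

A generative model can be fitted without a likelihood by minimizing the MMD between the model and the data (Gretton et al., 2012). The resulting objective is non-convex even for a single Gaussian, so one would like to know where gradient descent (GD) can stop.

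Alon, Globerson and Wiesel (2021), henceforth AGW, answered this for three models: a Gaussian with unknown mean, a Gaussian with unknown rank-one covariance, and a symmetric mixture of two Gaussians. In each of them, every stationary point is either a global minimum or has a direction of negative curvature. The first case is immediate, and the substance lies in the other two.

For the covariance model, AGW differentiate $d\times d$ determinants twice and solve an eigenvector problem using Woodbury's identity. They then substitute a radius involving cube roots into the Hessian to determine a sign. For the mixture they compute a second Hessian, and state without derivation the sign pattern of a sum of three exponential terms. Two further lemmas bound the two Hessians.

**Our contribution:** We prove these results without computing the Hessian matrix of either closed-form loss.

- One short lemma treats the saddles and the origin of both models. Its proof of negative curvature does not use the saddle radius.
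- The sign pattern for the mixture follows from the subadditivity of $ue^{-u^2/2}$.
- One estimate on the kernel shows that the gradient is $4/\sigma^2$-Lipschitz in all three models.

Theorems 1–3 below are numbered as in AGW. Two details of their Theorem 3 are false as printed, and we prove the corrected statement. The squared radius of the saddle set needs a factor $1/3$, and the maximum at the origin is global only when the components are sufficiently separated. Neither correction affects their conclusion that the landscape is benign.

### 1.1 Related Work

The closest work is AGW, and we know of no other proof of their theorems. The closed forms of the losses are theirs. So are the division of stationary points into those parallel and those orthogonal to the true parameter, and the use of that parameter as the escape direction.

Writing a population loss in terms of norms and overlaps is standard in teacher–student problems (Saad and Solla, 1995; Bietti et al., 2022), and we borrow this idea. The resulting picture, with a maximum at the origin and a sphere of saddles orthogonal to the signal, is familiar from phase retrieval (Sun et al., 2018). We also use the classical fact that $\phi$ is subadditive on $(0,\infty)$ when $\phi(u)/u$ decreases.

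Recent work on MMD optimization concerns different settings. Kang et al. (2026) prove convergence of a preconditioned method under gradient-dominance and projection-residual conditions. Logarajah et al. (2026) study the landscape for sufficiently many weighted particles on the real line. Their weights are optimized, whereas the mixture here has fixed weights, tied means and arbitrary dimension.

## 2 Problem Setup

Let $g(u)=e^{-\|u\|^2/(2\sigma^2)}$ on $\mathbb R^d$, with $\sigma>0$. For independent $X,X'\sim P_\theta$ and $Y,Y'\sim P_{\theta^*}$, the squared MMD with kernel $g(u-v)$ is

$$
L(\theta)=\mathbb E\,g(X-X')+\mathbb E\,g(Y-Y')-2\,\mathbb E\,g(X-Y). \tag{1}
$$

Since the kernel is positive definite, $L\ge0$. Hence every $\theta$ with $P_\theta=P_{\theta^*}$ is a global minimum.

We write $|M|$ for the determinant of $M$. For $Z\sim\mathcal N(m,V)$, with $V$ possibly singular,

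$$
\mathbb E\,g(Z)=|I+\sigma^{-2}V|^{-1/2}\,e^{-\frac12m^T(V+\sigma^2I)^{-1}m}. \tag{2}
$$

Indeed, $(2\pi\sigma^2)^{-d/2}\,\mathbb E\,g(Z)$ is the density at zero of the convolution $\mathcal N(m,V)*\mathcal N(0,\sigma^2I)=\mathcal N(m,V+\sigma^2I)$.

Each model has a known noise covariance $\Sigma\succeq0$. Put $S=2\Sigma+\sigma^2I$ and $\kappa=\sigma^d|S|^{-1/2}$, and normalize by

$$
x=S^{-1/2}\theta,\qquad b=S^{-1/2}\theta^*,\qquad F(x)=L(\theta)/\kappa .
$$

This preserves stationary points, extrema and the signature of the Hessian. Throughout,

$$
r=\|x\|^2,\qquad z=x^Tb,\qquad s=\|b\|^2 .
$$

**Definition 1.** A *strict saddle* is a stationary point at which the Hessian has a negative eigenvalue. As in Lee et al. (2019), this includes local maxima with negative definite Hessian.

## 3 Theoretical Results

The following lemma reduces a landscape to two functions of one variable. One describes the loss on the line $\mathbb Rb$, and the other describes it on the hyperplane $z=0$.

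**Lemma 1.** *Let $b\ne0$ and $F(x)=\Phi(r,z)$, where $\Phi$ is smooth near $\Omega=\{(r,z):z^2\le rs\}$. Suppose that, on $\Omega$, the function $\Phi$ is even in $z$ and $\Phi_{zz}<0$. Put $f(r)=\Phi(r,0)$.*

*(a) A point on $\mathbb Rb$ is stationary if and only if it is stationary for the restriction of $F$ to $\mathbb Rb$.*

*(b) A point off $\mathbb Rb$ is stationary if and only if $z=0$ and $f'(r)=0$. Every such point is a strict saddle.*

*(c) $F(x)\le f(r)$ for all $x$. If $f'(0)<0$, the origin is a local maximum with negative definite Hessian.*

*Proof.* By the chain rule,

$$
\nabla F=2\Phi_r\,x+\Phi_z\,b. \tag{3}
$$

On $\mathbb Rb$ this is a multiple of $b$, which gives (a).

By evenness and strict concavity, $\Phi(r,\cdot)$ has its maximum, and its only stationary point, at $z=0$. Off $\mathbb Rb$ the vectors $x$ and $b$ are independent, so (3) vanishes exactly when $\Phi_z=\Phi_r=0$. This means $z=0$ and $f'(r)=0$. At such a point,

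$$
F(x+tb)=\Phi(r+t^2s,\,ts)=F(x)+\tfrac12t^2s^2\,\Phi_{zz}(r,0)+O(t^3),
$$

so the curvature along $b$ is negative. This proves (b).

Finally, $F(x)\le f(r)=F(0)+f'(0)\|x\|^2+O(\|x\|^4)$, which gives (c). ∎

### 3.1 Gaussian with Unknown Mean

The first model needs only (2). We include the argument, which is that of AGW, for completeness.

**Theorem 1.** *For $P_\mu=\mathcal N(\mu,\Sigma)$,*

$$
L(\mu)=2\kappa\left(1-e^{-\frac12(\mu-\mu^*)^TS^{-1}(\mu-\mu^*)}\right).
$$

*This function is quasi-convex, and its only stationary point is the global minimum $\mu^*$.*

*Proof.* The three differences in (1) have covariance $2\Sigma$ and means $0$, $0$ and $\mu-\mu^*$, so (2) gives the formula. Thus $F$ is an increasing function of $\|x-b\|$, and $\nabla F=2e^{-\|x-b\|^2/2}(x-b)$ vanishes only at $b$. ∎

### 3.2 Gaussian with Unknown Covariance

In the second model $\Sigma=\varepsilon^2I$, and the singular case $\varepsilon=0$ is allowed. Thus $S=cI$ with $c=2\varepsilon^2+\sigma^2$.

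**Theorem 2.** *Let $P_a=\mathcal N(0,aa^T+\varepsilon^2I)$ and $a^*\neq0$, and put $\lambda=(1+\|a^*\|^2/c)^{1/3}$. Then $L(a)=K(a,a)+K(a^*,a^*)-2K(a,a^*)$, where*

$$
K(u,v)=\left|I+\sigma^{-2}(uu^T+vv^T+2\varepsilon^2I)\right|^{-1/2}.
$$

*The points $\pm a^*$ are global minima, and $0$ is a local maximum with negative definite Hessian. If $\lambda\ge2$, there are no other stationary points. If $\lambda<2$, the others form the set*

$$
\left\{a:\ a^Ta^*=0,\quad \|a\|^2=c\,\frac{\lambda-1}{2-\lambda}\right\},
$$

*and each is a strict saddle.*

*Proof.* The formula for $L$ is (2) with $m=0$. Applying $|I_d+UU^T|=|I_2+U^TU|$ to $U=[x\ \ b]$ gives

$$
D:=|I+xx^T+bb^T|=(1+r)(1+s)-z^2 .
$$

Therefore, with the constant $C=(1+2s)^{-1/2}$,

$$
\Phi(r,z)=C+(1+2r)^{-1/2}-2D^{-1/2}. \tag{4}
$$

This is even in $z$. On $\Omega$ we have $D\ge1+r$ and $\Phi_{zz}=-2D^{-3/2}-6z^2D^{-5/2}<0$, so Lemma 1 applies.

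*The hyperplane.* Since $\lambda^3=1+s$,

$$
f'(r)=\big(\lambda(1+r)\big)^{-3/2}-(1+2r)^{-3/2},
$$

which has the sign of $(2-\lambda)r-(\lambda-1)$. It is negative at $r=0$. It has a positive zero only when $\lambda<2$, namely $r=(\lambda-1)/(2-\lambda)$. Parts (b) and (c) of the lemma give the saddles and the maximum.

*The line.* Here $z^2=rs$, so $D=1+r+s$. Away from the origin $r$ is a local coordinate on the line, and

$$
\frac{dF}{dr}=(1+r+s)^{-3/2}-(1+2r)^{-3/2}.
$$

This vanishes only at $r=s$, that is, at $a=\pm a^*$, where $P_a=P_{a^*}$. ∎

If $a^*=0$, the last display holds along every line through the origin and is positive for $r>0$. The global minimum $0$ is then the only stationary point.

### 3.3 Mixture of Two Gaussians with Unknown Mean

The same two steps handle the mixture, for any known covariance $\Sigma$.

**Theorem 3.** *Let $P_\mu=\frac12\mathcal N(\mu,\Sigma)+\frac12\mathcal N(-\mu,\Sigma)$ and $\mu^*\ne0$. Then $L(\mu)=\kappa F(x)$, where*

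$$
F(x)=1+\tfrac12e^{-2\|b\|^2}+\tfrac12e^{-2\|x\|^2}-e^{-\|x-b\|^2/2}-e^{-\|x+b\|^2/2}. \tag{5}
$$

*The points $\pm\mu^*$ are global minima. The origin is a local maximum with negative definite Hessian, and it is a global maximum if and only if $\mu^{*T}S^{-1}\mu^*\ge4\ln2$. The other stationary points form the set*

$$
\left\{\mu:\ \mu^TS^{-1}\mu^*=0,\quad \mu^TS^{-1}\mu=\tfrac13\,\mu^{*T}S^{-1}\mu^*\right\},
$$

*and each is a strict saddle.*

*Proof.* Conditioning on the components and using (2),

$$
\mathbb E\,g(X-Y)=\tfrac\kappa2\left(e^{-\|x-b\|^2/2}+e^{-\|x+b\|^2/2}\right).
$$

The other two expectations in (1) are special cases of this, and (5) follows. With $C=1+\frac12e^{-2s}$, it reads

$$
\Phi(r,z)=C+\tfrac12e^{-2r}-2e^{-(r+s)/2}\cosh z .
$$

This is even in $z$ and has $\Phi_{zz}<0$, so Lemma 1 applies.

*The hyperplane.* The derivative $f'(r)=e^{-(r+s)/2}-e^{-2r}$ has the sign of $3r-s$. Parts (b) and (c) give the saddles and the local maximum.

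Moreover, $f$ first decreases and then increases, and both $f$ and $F$ tend to $C$ at infinity. By (c), $\sup F=\max\{F(0),C\}$. The origin is therefore a global maximum exactly when $\frac12\ge2e^{-s/2}$, that is, when $s\ge4\ln2$.

*The line.* Put $\beta=\|b\|$, $h(t)=F(tb/\beta)$ and $\phi(u)=ue^{-u^2/2}$. By (5),

$$
h'(t)=\phi(t+\beta)+\phi(t-\beta)-\phi(2t).
$$

The function $\phi$ is odd, and for $u,v>0$,

$$
\phi(u+v)=ue^{-(u+v)^2/2}+ve^{-(u+v)^2/2}<\phi(u)+\phi(v).
$$

For $t>\beta$, applying this to $2t=(t+\beta)+(t-\beta)$ gives $h'(t)>0$. For $0<t<\beta$, applying it to $t+\beta=2t+(\beta-t)$ gives $h'(t)<0$. Since $h$ is even, its only nonzero stationary points are $t=\pm\beta$. These correspond to $\mu=\pm\mu^*$, where $P_\mu=P_{\mu^*}$. ∎

AGW place the mixture saddles at $z=0$ and $r=s$. By (3), the gradient there is $2(e^{-s}-e^{-2s})x\neq0$, so the factor $1/3$ is necessary. They also call the origin a global maximum, which fails for $s<4\ln2$. For the covariance model, the same comparison of $F(0)$ with $C$ in (4) shows that the maximum at the origin is global exactly when $s\ge3$.

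The consequence for optimization now follows, with an explicit step size.

**Corollary 1.** *In any of the three models, run GD on $L$ with a constant step size $0<\eta<\sigma^2/4$. For Lebesgue-almost every initial point, if the iterates converge, their limit is a global minimum.*

*Proof.* We use Corollary 2 of Lee et al. (2019), in the arXiv numbering. It states that if a $C^2$ function on $\mathbb R^d$ has Hessian norm at most $M$ everywhere and $0<\eta<1/M$, then the initial points from which GD converges to a strict saddle form a null set. Lemma 2 in the Appendix gives $M=4/\sigma^2$. A limit of GD is stationary, and we have shown that every stationary point is a global minimum or a strict saddle. ∎

## 4 Conclusions

The covariance and mixture models have strict saddles for the same reason. Both generate a sample as $\xi\theta$ plus Gaussian noise, with a symmetric scalar $\xi$. If $\zeta$ is an independent copy of $\xi$, then (2) and symmetry give

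$$
\mathbb E\,g(X-Y)=\kappa\,\mathbb E\left[e^{-(\xi^2r+\zeta^2s)/2}\cosh(\xi\zeta z)\right].
$$

The cross term is thus even and convex in the overlap, which is the property behind Lemma 1. The particular law of $\xi$ enters through the two one-variable calculations. It would be interesting to know which other laws produce no spurious minimum on the line through the true parameter.

## A SMOOTHNESS LEMMA

**Lemma 2.** *In all three models, $\|\nabla^2L(\theta)\|_2\le4/\sigma^2$ for every $\theta$.*

*Proof.* Put $\tau=\|u\|^2/\sigma^2$. The kernel satisfies $\nabla^2g(u)=\sigma^{-2}e^{-\tau/2}(\sigma^{-2}uu^T-I)$, so

$$
\|\nabla^2g(u)\|_2\le\sigma^{-2}e^{-\tau/2}\max\{1,\tau\}\le\sigma^{-2}.
$$

Write $X=\xi\theta+W$, with $W\sim\mathcal N(0,\Sigma)$ independent of $\xi$, and likewise $X'=\xi'\theta+W'$. In the three models $\xi$ is, respectively, the constant $1$, a standard normal variable and a uniform sign. In each case $\mathbb E\,\xi^2=1$ and $\mathbb E(\xi-\xi')^2\le2$.

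The first two derivatives of $g$ are bounded, so we may differentiate (1) twice under the expectation:

$$
\nabla^2L=\mathbb E\big[(\xi-\xi')^2\,\nabla^2g(X-X')\big]-2\,\mathbb E\big[\xi^2\,\nabla^2g(X-Y)\big].
$$

Each of the two terms has norm at most $2/\sigma^2$. ∎
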